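# On the Semicomputability of Asymptotically Optimal Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leike and Hutter constructed a weakly asymptotically optimal reinforcement learning agent in $\Delta^0_2$. We lower this bound to $\Sigma^0_1$, which is best possible: our agents are ordinary Turing machines, and a fixed default action is played when they do not halt. Such steps can be made arbitrarily rare, even under strong asymptotic optimality. For geometric discounting, one randomized machine is weakly asymptotically optimal in every computable environment and almost surely halts on all but finitely many steps. We also prove matching lower bounds.

## 1 Introduction

A reinforcement learning agent is *asymptotically optimal* if, in every computable environment, its value approaches that of an agent who knows the environment. The convergence is called *strong* if it holds almost surely, and *weak* if it holds almost surely in Cesàro mean. No computable policy has either property [8, 4]. This raises the question of how close to computable such an agent can be.

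Leike and Hutter [9] gave an upper bound in the arithmetical hierarchy. Let $H_t(\varepsilon)$ be the effective horizon, and suppose that $H_t(\varepsilon_t)/(t\varepsilon_t)\to0$ for a computable nonincreasing sequence of positive reals $\varepsilon_t\to0$. They showed that a variant of Lattimore's BayesExp [7] is then limit computable ($\Delta^0_2$) and weakly asymptotically optimal.

Later work obtained other modes of convergence. Thompson sampling is asymptotically optimal in mean for every discount function [10], and it has limit-computable versions [11, 16]. The agent Inq is strongly asymptotically optimal when the horizon is bounded [4]. To our knowledge, $\Delta^0_2$ has remained the best arithmetical bound for all of these notions. In sequence prediction there is an obstacle to going lower: a diagonal argument shows that no predictor with lower semicomputable conditional probabilities converges on all computable sequences [13, proof of Thm. 6].

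We show that agents can go lower. Our policies are *semicomputable* ($\Sigma^0_1$). A Turing machine receives the history and may output an action. If it runs forever, we say that it *stalls*, and a default action is played. As an anytime algorithm, such a policy proposes the default action and changes its mind at most once. Limit computability allows any finite number of changes at every step.

Unlike a predictor, an agent finds its own earlier outputs in its input. An action that depends on whether a program halts leaves a record of that fact, and later computations can rely on the record. The environment sees the same record, but it must be defined on all histories, including those with false records. It therefore cannot use the record in the same way. Our task is to write enough records without losing value.

| Machine | Optimality | Horizon | Stalls | Lower bounds (Section 7) |
|---|---|---|---|---|
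| deterministic (Thm. 9) | weak | $o(t)$ | at most $f(t)$ up to step $t$ | infinitely many stalls and horizon $o(t)$ are necessary |
| randomized (Thm. 10) | strong | arbitrary | at most $f(t)$ up to step $t$ | infinitely many stalls are necessary |
| randomized (Thm. 11) | weak | $o(\log t)$ | finitely many in total | some stalls are necessary; infinitely many for horizon $\Omega(\log t)$ |

*Table 1. Semicomputable agents for the class of all computable stochastic environments. Here $f$ is any computable nondecreasing unbounded function. The second row assumes that the tails of the discount function are computable; in the other rows this is automatic.*

Table 1 lists our results. Theorem 9 implies the theorem of Leike and Hutter, lowers its complexity bound, and replaces its hypothesis by a necessary and sufficient one. Section 3 explains how records are written and read. Sections 4–6 construct the three agents, and Section 7 contains the lower bounds. A list of notation follows the references.

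## 2 Preliminaries

### 2.1 Reinforcement Learning

The action set $\mathcal A$ and the percept set $\mathcal E$ are finite, and $\alpha,\beta\in\mathcal A$ are distinct. Each percept carries a computable reward in $[0,1]$. The history before step $t$ is $h_t=a_1e_1\dots a_{t-1}e_{t-1}$, and its length is $|h_t|=t-1$. Logarithms are binary.

An *environment* is a nonnegative function $\mu$ on histories that equals $1$ on the empty history and satisfies $\sum_e\mu(hae)=\mu(h)$ for all $h,a$. It is *computable* if its values can be computed to any precision, and *positive* if they are all nonzero. A *policy* $\pi$ maps histories to distributions over $\mathcal A$. Together they generate a measure $\mu^\pi$ on infinite histories. For $\mu(h)>0$, we write $\mu^\pi(\cdot\mid h)$ for the law of the interaction started at $h$.

Fix a computable summable discount function $\gamma\ge0$, and put
$$\Gamma_t:=\sum_{s\ge t}\gamma(s),\qquad H_t(\varepsilon):=\min\{k:\Gamma_{t+k}\le\varepsilon\Gamma_t\}.$$
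We assume $\Gamma_t>0$ for all $t$, since otherwise every policy is asymptotically optimal. The horizon *is $o(u(t))$* if $H_t(\varepsilon)=o(u(t))$ for every $\varepsilon>0$. It *is $\Omega(\log t)$* if there are $\varepsilon,c>0$ with $H_t(\varepsilon)\ge c\log t$ for all large $t$. The hypothesis of [9] implies that the horizon is $o(t)$.

We assume throughout that $\Gamma$ is computable. For horizon $o(t)$ this is no restriction: then $\Gamma_{2t}\le\Gamma_t/2$ for large $t$, which bounds the tails of the series effectively.

With $r_s$ the reward at step $s$, define the value, the optimal value, and the *gap* by
$$V^\pi_\mu(h_t):=\frac1{\Gamma_t}\mathbb E^\pi_\mu\Big[\sum_{s\ge t}\gamma(s)r_s\Bigm|h_t\Big],\qquad V^*_\mu:=\sup_\pi V^\pi_\mu,\qquad G^\pi_\mu:=V^*_\mu-V^\pi_\mu.$$
For two environments let $d(\mu,\rho\mid h):=\sup_\sigma|V^\sigma_\mu(h)-V^\sigma_\rho(h)|$, where $\sigma$ ranges over policies. Then
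$$G^\pi_\mu(h)\le G^\pi_\rho(h)+2d(\mu,\rho\mid h).\tag{1}$$

**Definition 1 (Asymptotic Optimality [8]).** A policy $\pi$ is *strongly asymptotically optimal in $\mu$* if $G^\pi_\mu(h_t)\to0$ $\mu^\pi$-almost surely. It is *weakly asymptotically optimal in $\mu$* if $\frac1t\sum_{s\le t}G^\pi_\mu(h_s)\to0$ $\mu^\pi$-almost surely. If $\mu$ is omitted, the property is required in every computable environment.

Besides martingale convergence, we use three standard facts [15, 3].

- **(F1)** If $x_t\ge0$ and $\sum_tx_t/t<\infty$, then $x_t$ and $\sqrt{x_t}$ tend to $0$ in Cesàro mean (Kronecker's lemma and Cauchy–Schwarz).
- **(F2)** If events $A_j$ are adapted to a filtration $(\mathcal F_j)$, then almost surely infinitely many occur if and only if $\sum_j\Pr(A_j\mid\mathcal F_{j-1})=\infty$.
- **(F3)** If random variables $Z_t$ are uniformly bounded and tend to $0$ almost surely, then $\mathbb E[Z_t\mid\mathcal F_t]\to0$ almost surely.

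### 2.2 Semicomputable Policies

**Definition 2 (Semicomputable Policy).** A *machine* is a Turing machine $P$ without oracle that receives a history and fresh fair coin flips. It either outputs an action or runs forever; in the second case it *stalls*. Its policy $\pi_P$ plays the output if there is one, and $\alpha$ otherwise. Policies of this form are *semicomputable*, or *in $\Sigma^0_1$*.

For each $a\ne\alpha$, the function $\pi_P(a\mid\cdot)$ is lower semicomputable. If this also held for $\alpha$, the policy would be computable. For a deterministic machine with two actions, the policy is just a recursively enumerable set of histories.

Fix a computable nondecreasing unbounded $f:\mathbb N\to\mathbb N$. Choose a computable set $S=\{s_1<s_2<\dots\}$ of positive integers with $f(s_j)\ge j$ and $s_{j+1}\ge2s_j$. Then $|S\cap[1,t]|\le f(t)$. Moreover,
$$m(t)/t\to1\quad\Longrightarrow\quad\{t:[t,m(t))\cap S\ne\emptyset\}\text{ has density }0.\tag{2}$$
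Indeed, for $0<\delta<1/2$, all large members of this set lie in intervals $[(1-\delta)s_j,s_j]$. These intervals cover at most $4\delta T+O(\log T)$ integers below $T$.

### 2.3 Approximating Environments and Values

Let $\varphi_1,\varphi_2,\dots$ effectively enumerate the partial computable functions that map pairs $(h,a)$ to positive rational probability vectors on $\mathcal E$. Let $\varphi_i(h)$ be the product of these probabilities along $h$, or $0$ if a factor is undefined. A total $\varphi_i$ is thus a positive environment. The next lemma adapts the usual rational approximation of computable measures (cf. [5]).

**Lemma 3 (Positive Approximations).** *For every computable environment $\mu$ there is a total $\varphi_i$ with the following property. Let $\nu$ be a positive environment whose conditional probabilities are given by $\varphi_i$ on all sufficiently long histories, and let $\pi$ be a policy. Then $\mu^\pi\ll\nu^\pi$, and weak or strong asymptotic optimality of $\pi$ in $\nu$ implies the same property in $\mu$.*

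*Proof.* On input $(h_s,a)$, let $\varphi_i$ search for a positive rational probability vector $p$ with
$$\sum_e|\mu(h_sae)-\mu(h_s)p(e)|<(2|\mathcal E|)^{-s}.$$
Such a vector exists and the inequality is semidecidable, so $\varphi_i$ is total.

Every policy $\sigma$ satisfies $\mathbb E^\sigma_\mu[1/\mu(h_{s+1})\mid h_s]\le|\mathcal E|/\mu(h_s)$. Couple the two environments step by step. For large $t$, the total variation distance between $\mu^\sigma(\cdot\mid h_t)$ and $\nu^\sigma(\cdot\mid h_t)$ is then at most
$$\sum_{s\ge t}(2|\mathcal E|)^{-s}\,\mathbb E^\sigma_\mu[1/\mu(h_s)\mid h_t]\le\frac{2^{1-t}|\mathcal E|^{-t}}{\mu(h_t)}=:\theta_t.$$
Since $\mathbb E^\pi_\mu\theta_t\le2^{1-t}$, we have $d(\mu,\nu\mid h_t)\le\theta_t\to0$ $\mu^\pi$-almost surely. If $\nu^\pi(N)=0$, then $\mu^\pi(N)\le\mathbb E^\pi_\mu\theta_t\to0$. The last claim now follows from (1). ∎

Let $Q^*_\rho(h,a)$ be the optimal value among policies that begin with $a$ at $h$. Put $\Delta_\rho(h,a):=V^*_\rho(h)-Q^*_\rho(h,a)\in[0,1]$. Telescoping the Bellman equation gives the performance difference identity (cf. [6])
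$$G^\pi_\rho(h_t)=\mathbb E^\pi_\rho\Big[\sum_{s\ge t}\frac{\Gamma_s}{\Gamma_t}\Delta_\rho(h_s,a_s)\Bigm|h_t\Big].\tag{3}$$

**Lemma 4 (Greedy Actions).** *There is a computable nondecreasing function $L_0(t)\ge t$ with the following property. From $h_t$ and the values of a positive rational-valued environment $\rho$ up to length $L_0(t)$, one can compute an action $g_\rho(h_t)$ and rationals $\ell_\rho(h_t,a)\ge0$ with*
$$\ell_\rho(h_t,g_\rho(h_t))=0,\qquad|\ell_\rho(h_t,a)-\Delta_\rho(h_t,a)|\le2^{-t}.$$
*For every policy $\pi$ and every $m>t$,*
$$G^\pi_\rho(h_t)\le2^{1-t}+\Gamma_m/\Gamma_t+\rho^\pi\big(a_s\ne g_\rho(h_s)\text{ for some }s\in[t,m)\bigm|h_t\big).\tag{4}$$

*Proof.* Choose $L_0$ with $\Gamma_{L_0(t)}\le2^{-t-2}\Gamma_t$. Backward induction yields rationals $\hat Q(a)$ within $2^{-t-1}$ of $Q^*_\rho(h_t,a)$. Let $g_\rho(h_t)$ be their first maximizer, and put $\ell_\rho(h_t,a):=\max_b\hat Q(b)-\hat Q(a)$. By (3), the policy $g_\rho$ has gap at most $2^{1-t}$. Coupling it with $\pi$ until their first different action gives (4). ∎

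### 2.4 Knowledge-Seeking

We use a quadratic version of the information-seeking value of [12], which can be evaluated exactly. Let $\zeta=\sum_ic_i\rho_i$ be a countable mixture of positive environments, with positive weights that sum to $1$. Its posterior is the vector $w(h)$ with entries $w_i(h):=c_i\rho_i(h)/\zeta(h)$. Events that hold $\zeta^\pi$-almost surely also hold $\rho_i^\pi$-almost surely.

**Definition 5 (Knowledge Value).** For $m>t$, let
$$K_m(h_t):=\max_\sigma\mathbb E^\sigma_\zeta\big[\|w(h_m)-w(h_t)\|^2\bigm|h_t\big]\in[0,2],$$
where the norm is Euclidean. By backward induction, the maximum is attained by a deterministic policy for the steps in $[t,m)$. We call the first such policy the *best plan*.

**Lemma 6 (Properties of the Knowledge Value).** *For every policy $\pi$ the following hold.*

1. *The posterior $w(h_t)$ converges in norm $\zeta^\pi$-almost surely, and $\inf_tw_i(h_t)>0$ holds $\rho_i^\pi$-almost surely.*
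2. *For stopping times $\tau_1\le\tau_1'\le\tau_2\le\tau_2'\le\dots$, possibly infinite, $\mathbb E^\pi_\zeta\sum_j\|w(h_{\tau_j'})-w(h_{\tau_j})\|^2\le1$.*
3. *$d(\rho_i,\zeta\mid h_t)\le\sqrt{K_m(h_t)}/w_i(h_t)+\Gamma_m/\Gamma_t$.*

*Proof.* Each $w_i(h_t)$ is a bounded $\zeta^\pi$-martingale. The sum of the limits is at most $1$ and has expectation $1$, so it equals $1$ almost surely. Scheffé's lemma gives convergence in norm. Under $\rho_i^\pi$, the process $1/w_i(h_t)$ is a nonnegative martingale and hence almost surely bounded. This proves the first claim. The second follows from orthogonality of martingale increments and $\|w\|^2\le1$.

For the third, every policy $\sigma$ satisfies
$$\sum_{h_m}|\rho_i^\sigma(h_m\mid h_t)-\zeta^\sigma(h_m\mid h_t)|=\frac{\mathbb E^\sigma_\zeta[\,|w_i(h_m)-w_i(h_t)|\mid h_t]}{w_i(h_t)}\le\frac{\sqrt{K_m(h_t)}}{w_i(h_t)}.$$
Rewards from step $m$ on contribute at most $\Gamma_m/\Gamma_t$ to a value. ∎

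## 3 Actions as a Halting Oracle

Let $1\le T_0<T_1<\dots$ be a computable sequence, to be chosen below. For $1\le i\le k$, *question* $(k,i)$ asks whether $\varphi_i(h,a)$ is defined for all $a$ and all $|h|<T_k$. Its *answer* is the action $\beta$ if so, and $\alpha$ if not. We number the questions $q=1,2,\dots$ lexicographically, so that $(k,k)$ has number $N_k:=k(k+1)/2$.

Define positive environments $\nu_i$ as follows. If $T_{k-1}\le|h|<T_k$ for some $k\ge i$ and question $(k,i)$ has answer $\beta$, then $\nu_i(\cdot\mid ha):=\varphi_i(h,a)$. Otherwise $\nu_i(\cdot\mid ha)$ is uniform. A total $\varphi_i$ agrees with $\nu_i$ on all long histories. By Lemma 3, it therefore suffices to prove asymptotic optimality in every $\nu_i$.

Put $\xi:=\sum_i2^{-i}\nu_i$. In Sections 3–5, the symbols $w,K,g,\ell,\Delta$ refer to this mixture.

The *table of depth $n$* lists the rationals $\nu_i(h)$ for $i\le n$ and $|h|\le n$. Up to this length all other $\nu_i$ are uniform, so they contribute only geometric series to $\xi$ and $K$. From the table we can thus compute exactly the values of $\xi$ up to length $n$, as well as $K_m$ and its best plans for $m\le n$. The answers to the first $N_k$ questions suffice to compute the table of depth $T_k$.

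**Definition 7 (Protocol).** A *protocol* consists of an algorithm and computable nondecreasing functions $L,D\ge1$, none of which depend on $(T_k)$. At step $t$, the algorithm receives $h_t$ and the table of depth $L(t)$, and returns a rational distribution over $\mathcal A\cup\{\mathsf{ask}\}$. Drawing $\mathsf{ask}$ means playing the true answer to the first open question. After seeing $a_t$, the algorithm may *close* that question.

For every choice of $(T_k)$, and on every history that the protocol can generate, we require:

- a question is closed at step $t$ only if $a_t$ is its answer;
- question $q$ is closed by step $D(q)$.

Here a history *can be generated* if each of its actions has positive probability given the preceding history. The algorithm sees the actions, but not the random draws behind them.

**Lemma 8 (Protocols are Semicomputable).** *For every protocol there are a sequence $(T_k)$ and a machine $P$ such that $\pi_P$ agrees with the protocol on all histories that the protocol can generate. On these histories, almost surely $P$ stalls only when $\mathsf{ask}$ is drawn. If the protocol is deterministic, so is $P$.*

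*Proof.* Put $T_k:=k+L(D(N_{k+1}))$. Consider a generated history $h_t$, and let $k\ge0$ be maximal such that the first $N_k$ questions were closed before step $t$. Question $N_{k+1}$ is still open, so $t\le D(N_{k+1})$ and hence $L(t)\le T_k$. The answers already recorded in $h_t$ therefore suffice to compute the table for step $t$.

On input $h_t$, the machine replays the protocol along $h_t$. Whenever a question is closed, it takes the action at that step as the answer, and uses it to compute later tables. By induction, on a generated history these answers are correct and the replay terminates.

The machine then samples the distribution for step $t$. If it draws an action, it outputs that action. If it draws $\mathsf{ask}$, it runs the finitely many computations named in the first open question, and outputs $\beta$ once all of them have halted. If one does not halt, the machine stalls and $\alpha$ is played. In both cases the action is the true answer. ∎

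On other histories the machine may stall because of a false record. This is harmless, since the value at a generated history depends only on generated continuations.

## 4 A Deterministic Weakly Asymptotically Optimal Agent in $\Sigma^0_1$

As in BayesExp [7], our first agent explores when the knowledge value exceeds a threshold. We take as threshold the cost of the exploration, where step $u$ has weight $1/u$.

**Theorem 9 (A Semicomputable Weakly Asymptotically Optimal Agent).** *If the horizon is $o(t)$, then there is a deterministic machine whose policy is weakly asymptotically optimal. In every environment it stalls on at most $f(t)$ of the first $t$ steps, for all $t$.*

*Proof.* For each $n\le t$, run an approximate comparison that accepts if $\Gamma_{t+\lceil t/n\rceil}/\Gamma_t\le1/n$ and rejects if this ratio exceeds $2/n$. Let $n(t)$ be the largest accepted $n$; the value $n=1$ is always accepted. Every fixed $n$ is accepted for large $t$, so $n(t)\to\infty$. Hence $m(t):=t+\lceil t/n(t)\rceil$ is computable and satisfies
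$$t<m(t)\le2t,\qquad m(t)/t\to1,\qquad\Gamma_{m(t)}/\Gamma_t\to0.$$

Put $I_t:=[t,m(t))$ and
$$\varepsilon_t:=\sum_{u:\,I_u\cap I_t\ne\emptyset}\frac1u.$$
The indices in this sum satisfy $u<m(t)$ and $t<m(u)\le2u$, so $u/t\to1$ uniformly. Thus $\varepsilon_t$ is a computable sequence of rationals that tends to $0$.

At step $t$ the protocol uses the first applicable rule.

1. If $t\in S$, play $\mathsf{ask}$ and close the question.
2. If a test is running, follow its plan.
3. If $I_t\cap S=\emptyset$ and $K_{m(t)}(h_t)>\varepsilon_t$, start a *test*, which follows the best plan throughout $I_t$.
4. Play $g(h_t)$.

This is a protocol with $D(q)=s_q$ and $L(t)=\max\{2t,L_0(t)\}$. Lemma 8 provides a machine that stalls only at steps in $S$. Let $\pi$ be its policy.

Let $B$ be the random set of steps $u$ for which $I_u$ meets a test. Tests are disjoint and never interrupted. Summing over their starting times $\tau$ and applying Lemma 6(2), we get
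$$\mathbb E^\pi_\xi\sum_{u\in B}\frac1u\le\mathbb E^\pi_\xi\sum_\tau\varepsilon_\tau\le\mathbb E^\pi_\xi\sum_\tau K_{m(\tau)}(h_\tau)\le1.$$
So $b_t:=\xi^\pi(t\in B\mid h_t)$ satisfies $\sum_tb_t/t<\infty$ almost surely.

Suppose that $I_t$ misses $S$. Then all actions in $I_t$ are greedy unless $t\in B$. Furthermore $K_{m(t)}(h_t)\le\varepsilon_t+2b_t$: if a test runs or starts at $t$, then $b_t=1$, and otherwise the threshold was not exceeded. By (1), (4) and Lemma 6(3),
$$G^\pi_{\nu_i}(h_t)\le2^{1-t}+b_t+3\frac{\Gamma_{m(t)}}{\Gamma_t}+\frac{2\sqrt{\varepsilon_t+2b_t}}{w_i(h_t)}.$$
By (F1) and Lemma 6(1), the right side tends to $0$ in Cesàro mean, $\nu_i^\pi$-almost surely. The remaining steps have density $0$ by (2). ∎

## 5 A Strongly Asymptotically Optimal Agent in $\Sigma^0_1$

Strong optimality rules out infinitely many costly actions that are known in advance. The agent can therefore neither commit to a test nor write an answer at a fixed time. Like the expeditions of Inq [4], our tests can be abandoned at every step. We make the odds of abandoning proportional to the loss of the next action, and we schedule tests by priority, as in a finite-injury argument. Answers are written through rare departures from the greedy action.

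**Theorem 10 (A Semicomputable Strongly Asymptotically Optimal Agent).** *For every discount function with computable $\Gamma$, there is a machine whose policy is strongly asymptotically optimal. In every environment, almost surely it stalls on at most $f(t)$ of the first $t$ steps, for all $t$.*

*Proof.* For $n\ge1$, compute $m=m(t,n)>t$ with
$$\Gamma_m\le2^{-n}\Gamma_t,\qquad\Gamma_{m-1}\ge2^{-n-1}\Gamma_t.\tag{5}$$
To do so, approximate $\Gamma_m/\Gamma_t$ within $2^{-n-2}$ for $m=t+1,t+2,\dots$, and stop at the first approximation below $\frac34\,2^{-n}$. A *test of level $n$* started at step $t$ has deadline $m(t,n)$ and uses the best plan for $K_{m(t,n)}(h_t)$.

*The protocol.* Time is divided into rounds $k=1,2,\dots$. Round $k$ opens by starting a test of level $k$. At each step $t$ of the round, including the first, the following rules are applied in order.

1. If some $n$ below the level of the current test has $K_{m(t,n)}(h_t)>2^{-n}$, *replace* the current test by a new test of the least such level.
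2. Suppose that $t$ precedes the deadline of the current test, which has level $n$ and plan $\sigma$. If the test has been abandoned, play $g(h_t)$. Otherwise play $\sigma(h_t)$ with probability
$$p_t:=\frac1{1+2^n\ell(h_t,\sigma(h_t))},$$
and $g(h_t)$ with the remaining probability. The test is *abandoned* if $a_t\ne\sigma(h_t)$.
3. If $t$ is the deadline of the current test, the round ends with this step. Play $g(h_t)$ if $k\notin S$, and *signal* if $k\in S$.

To signal, let $q$ be the first open question and $b:=g(h_t)$. The signal is *forced* if $q^2$ earlier signals for $q$ had the same greedy action $b$. A forced signal plays $\mathsf{ask}$. Any other signal plays $\mathsf{ask}$ with probability $1/q$, and $b$ otherwise. The question is closed if the signal is forced or $a_t\ne b$. In either case $a_t$ is its answer.

We check the bounds required by Definition 7. Put $M_k(t):=\max\{m(u,n):u\le t,\ n\le k\}$. Levels decrease within a round, so round $k$ contains at most $k$ tests. It ends by step $R(k)$, where $R(0):=0$ and $R(k)$ is the $k$-th iterate of $M_k$ applied to $R(k-1)+1$. Question $q$ takes at most $|\mathcal A|q^2+1$ signals. We may thus take
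$$D(q):=R\big(s_{q(|\mathcal A|q^2+1)}\big),\qquad L(t):=\max\{L_0(t),M_t(t)\}.$$

Let $\pi$ be the policy from Lemma 8. Round $k$ does not end before step $k$, so at most $f(t)$ signals occur up to step $t$. This proves the bound on stalls. Below, probabilities refer to $\xi^\pi$ unless stated otherwise.

*First, almost surely each level is used only finitely often.* We argue by induction on $n$. Apart from the opening test of round $n$, every test of level $n$ is started by rule 1. Consider such a test, with starting history $h_t$, deadline $m$ and plan $\sigma$. Put
$$X:=\|w(h_m)-w(h_t)\|^2,\qquad Y:=\sum_{s=t}^{m-1}\ell(h_s,a_s).$$

Under $\xi^\sigma(\cdot\mid h_t)$ we have $\mathbb EX>2^{-n}$ and $X\le2$. So $X>2^{-n-1}$ with probability at least $2^{-n-2}$. By (3) and (5), $\mathbb EY\le2^{n+1}+1\le2^{n+2}$. Markov's inequality shows that
$$C:=\{X>2^{-n-1},\ Y\le2^{2n+5}\}$$
has probability at least $2^{-n-3}$ under this measure.

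If rule 2 were applied until the deadline without replacement, the probability of each continuation that follows $\sigma$ would be multiplied by $\prod_sp_s\ge\exp(-2^nY)$. The actual protocol agrees with this process until a replacement occurs. Hence, given $h_t$, the probability that the test is replaced or $C$ occurs is at least
$$2^{-n-3}\exp(-2^{3n+5})>0.$$
This event is decided before the next test of level $n$ starts. By (F2), infinitely many tests of level $n$ would almost surely produce infinitely many such events. But only finitely many of them are replaced, by the induction hypothesis. Only finitely many have $X>2^{-n-1}$, because the posterior converges. This completes the induction.

*Second, the values of all policies are learned.* Let $n_k$ be the least level used in round $k$. By the first part, $n_k\to\infty$ almost surely. For fixed $n$, rule 1 then implies $K_{m(t,n)}(h_t)\le2^{-n}$ for all large $t$. By Lemma 6,
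$$\limsup_t d(\nu_i,\xi\mid h_t)\le\frac{2^{-n/2}}{\inf_tw_i(h_t)}+2^{-n}.$$
Letting $n\to\infty$ gives $d(\nu_i,\xi\mid h_t)\to0$, $\nu_i^\pi$-almost surely.

*Third, the gap in $\xi$ vanishes.* Let $x_k$ be the conditional probability, given the preceding history, of a nongreedy action at the last step of round $k$. It is $0$ for $k\notin S$. At a signal for question $q$ it is at most $1/q$, unless the signal is forced and its greedy action $b$ differs from the answer.

That exception requires $q^2$ earlier signals with greedy action $b$, each of which had probability $1/q$ of closing the question. Its probability is therefore at most $|\mathcal A|(1-1/q)^{q^2}\le|\mathcal A|e^{-q}$. By the Borel–Cantelli lemma, it occurs for only finitely many $q$. Thus $x_k\to0$ almost surely.

Define $z_s:=2^{-n}$ if a test of level $n$ becomes abandoned at step $s$, and $z_s:=x_k$ if $s$ is the last step of round $k$. Otherwise let $z_s:=0$. In a test that has not been abandoned,
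$$p_s\,\ell(h_s,\sigma(h_s))=2^{-n}(1-p_s),$$
and $1-p_s$ is the probability of abandoning it at step $s$. Consequently, at every step,
$$\mathbb E[\Delta(h_s,a_s)\mid h_s]\le2^{-s}+\mathbb E[z_s\mid h_s].$$
With $Z_t:=\sum_{s\ge t}(\Gamma_s/\Gamma_t)z_s$, identity (3) gives
$$G^\pi_\xi(h_t)\le2^{1-t}+\mathbb E[Z_t\mid h_t].$$

Each level occurs at most once per round. So the sum of $z_s$ over round $k$ is at most $y_k:=2^{1-n_k}+x_k\le2$. By (5), $\Gamma$ falls by a factor of at least $2$ during each full round. If $t$ lies in round $k$, it follows that $Z_t\le3\sup_{k'\ge k}y_{k'}$. Hence $Z_t\le6$ and $Z_t\to0$ almost surely. By (F3), $G^\pi_\xi(h_t)\to0$ almost surely.

The second and third parts, together with (1), prove strong asymptotic optimality in every $\nu_i$. ∎

## 6 An Asymptotically Optimal Agent with Finitely Many Stalls

Only negative answers cause stalls. An agent that settles on one total model can keep confirming that this model halts, and never stall again. We choose the model by the method of Vitányi and Chater [14]: each candidate is listed infinitely often, with a growing tolerance for bad fit. For all computable measures, such identification needs an oracle [2, 1]. Here the agent's actions take its place. Exploration uses random bursts of logarithmic length, as in [8].

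**Theorem 11 (Finitely Many Stalls Suffice).** *Suppose that the horizon is $o(\log t)$, as it is for geometric discounting. Then there is a machine whose policy is weakly asymptotically optimal and which, in every computable environment, almost surely halts on all but finitely many steps.*

*Proof.* Let $i(1),i(2),\dots$ be a computable sequence in which every index occurs infinitely often. At history $h_t$, the *counter* $q$ is one plus the number of steps $s<t$ in $S$ with $a_s\ne\beta$. The current *model* is $\rho:=\varphi_{i(q)}$.

At step $t=s_j$, the machine runs $\rho$ on all $(h,a)$ with $|h|<L_0(s_{j+1})$. If this terminates, it looks for a *refutation*. This is a pair $k,u\le t$ such that the computation of $\varphi_k(h_u)$ finishes within $t$ machine steps and
$$2^{-k}\varphi_k(h_u)>q\,\rho(h_u).$$
It outputs $\alpha$ if there is a refutation, and $\beta$ otherwise.

At a step $t\notin S$, the *base action* is $g_\rho(h_t)$ if the most recent step in $S$ exists and had action $\beta$. Otherwise it is $\alpha$. Inside a burst, the machine plays uniformly at random. Outside a burst, it plays uniformly with probability $\eta_t:=1/\lceil t^{1/4}\rceil$, and plays the base action otherwise. If the action at such a step differs from the base action, the next $\lceil\log t\rceil$ steps form a *burst*. The rule for steps in $S$ takes precedence over bursts.

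On a generated history, the action $\beta$ at step $s_j$ certifies that all values of $\rho$ needed before step $s_{j+1}$ are defined. So the machine can recompute all base actions and bursts from the history. Almost surely it stalls only in $S$, and each stall increases the counter.

Let $\pi$ be its policy, and fix a total $\nu=\varphi_i$. By Lemma 3, it suffices to show that the counter is $\nu^\pi$-almost surely bounded and that $\pi$ is weakly asymptotically optimal in $\nu$.

*First, the counter is bounded.* The process $\Lambda_t:=\sum_k2^{-k}\varphi_k(h_t)/\nu(h_t)$ is a nonnegative $\nu^\pi$-supermartingale, so it is almost surely bounded. The counter cannot pass a value $q\ge\sup_t\Lambda_t$ with $i(q)=i$. It therefore reaches a final value $q$. The final model $\rho$ is total. Every refutation would eventually be found, so
$$2^{-i}\nu(h_t)\le q\,\rho(h_t)\quad\text{for all }t.\tag{6}$$

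*Second, the knowledge value vanishes on average.* Fix any total model $\rho$, and let $w$ and $K$ refer to $\zeta:=(\nu+\rho)/2$. Fix a rational $\varepsilon\in(0,1)$. Put $m(t):=t+H_t(\varepsilon)$ and $I_t:=[t,m(t))$, and call $t$ *quiet* if $I_t$ misses $S$.

For large $t$ we have $H_t(\varepsilon)\le\log t$, so at most one burst can be triggered in $I_t$. If $t$ is also quiet, an action in $I_t$ that triggers a burst has probability at least $\eta_{2t}/|\mathcal A|$. Every other action has probability at least $1/|\mathcal A|$. Thus, for some $t_0$ and all quiet $t\ge t_0$, the product of the action probabilities along any continuation over $I_t$ is at least
$$\eta_{2t}|\mathcal A|^{-H_t(\varepsilon)}\ge t^{-1/2}.$$
In particular this holds for the continuations of the best plan. Put $v_s:=\mathbb E^\pi_\zeta\|w(h_{s+1})-w(h_s)\|^2$. Orthogonality of increments gives
$$\mathbb E^\pi_\zeta\sum_{\text{quiet }t\ge t_0}\frac{K_{m(t)}(h_t)}t\le\sum_sv_s\sum_{t\ge t_0:\,s\in I_t}t^{-1/2}.$$
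The inner sum is $O(\log s/\sqrt s)$, and $\sum_sv_s\le1$. Hence the series on the left converges almost surely under $\zeta^\pi$, and so under $\nu^\pi$. This holds simultaneously for the countably many pairs $(\rho,\varepsilon)$.

*Third, the gap vanishes on average.* The expected sum of $1/t$ over steps in bursts is at most $\sum_u\eta_u\lceil\log u\rceil/u<\infty$. By (F1) and (2), the quiet steps outside bursts almost surely have density $1$.

Work on the event that $\rho$ is the final model. At every large quiet step $t$ outside bursts, the base action is $g_\rho$ throughout $I_t$. So (4) gives
$$G^\pi_\rho(h_t)\le2^{1-t}+\varepsilon+\eta_tH_t(\varepsilon)=\varepsilon+o(1).$$
Both posterior weights stay bounded away from $0$: that of $\nu$ by Lemma 6(1), and that of $\rho$ by (6). Two applications of Lemma 6(3), followed by (1), yield
$$G^\pi_\nu(h_t)\le5\varepsilon+c\sqrt{K_{m(t)}(h_t)}+o(1)$$
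at these steps, with a finite random constant $c$. By the second part and (F1), the Cesàro means of the gap have limit superior at most $5\varepsilon$. Now let $\varepsilon\to0$. ∎

## 7 The Necessity of Stalls

In this section we assume that the rewards $0$, $1/2$ and $1$ are available. An environment *enters heaven* if it pays reward $1$ from then on. Following [8], we construct environments that hide rewards where the agent does not look.

The first two bounds are variants of known results ([8, Thm. 8] and [7, Thm. 5.5]). We include proofs in our setting.

**Proposition 12 (Basic Limits).**

1. *Every machine with a weakly asymptotically optimal policy stalls with positive probability in the uniform environment. In particular, no computable policy is weakly asymptotically optimal.*
2. *If a deterministic policy is weakly asymptotically optimal, then the horizon is $o(t)$.*

*Proof.* (1) Otherwise the machine halts almost surely on every history that it can generate. Define an environment that, at step $t$, simulates the machine until the halted runs have probability above $1-2^{-t-2}$. If the agent plays an action that occurs in none of these runs, the environment enters heaven and stops simulating. Otherwise it pays $1$ for the first action of least probability among these runs, and $0$ for all others.

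Only generated histories are simulated, so this environment is computable. Its optimal value is always $1$. Heaven is entered with probability at most $1/4$. Outside heaven, the agent's value is at most $5/8+1/4<1$, a contradiction.

(2) Suppose that the horizon is not $o(t)$. For suitable rationals $\delta,\varepsilon>0$, we can compute $t_1<u_1<v_1<t_2<\dots$ with
$$u_k\ge(1+\delta)t_k,\qquad\Gamma_{u_k}>\varepsilon\Gamma_{t_k},\qquad\Gamma_{v_k}<\Gamma_{u_k}/2.$$
For $n\le\infty$, let $\mu_n$ pay $1/2$, with one exception. If $a_{u_k}\ne\beta$, the rewards on $[u_k,v_k)$ are $0$ for $k<n$ and $1$ for $k\ge n$.

If the policy plays $a_{u_k}\ne\beta$ infinitely often in $\mu_\infty$, take $n=\infty$. Otherwise take $n$ beyond the last such $k$. In $\mu_n$ the gap is then at least $\varepsilon/4$ throughout $[t_k,u_k]$ for infinitely many $k$. Its Cesàro means do not tend to $0$. ∎

To rule out finitely many stalls, we must locate likely histories of an agent whose policy is not computable. Below, $\Pr$ is the joint law of the history and the machine's coin flips, and $\mathrm{Fin}$ is the event that there are finitely many stalls.

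**Lemma 13 (Computing Likely Histories).** *Let a machine act in a deterministic computable environment, with $\Pr(\mathrm{Fin})>0$. Let $U_1,U_2,\dots$ be uniformly recursively enumerable sets of histories such that*
$$\liminf_t\Pr(\mathrm{Fin}\text{ and }h_t\notin U_j)=0\quad\text{for every }j.$$
*Then there are $c>0$, computable times $t_j\ge2^j$ with $t_{j+1}\ge2t_j$, and finite sets $F_j\subseteq U_j$ of histories of length $t_j-1$, computable from $j$, such that $\Pr(h_{t_j}\in F_j)>c$ for all $j$. In particular, $h_{t_j}\in F_j$ holds infinitely often with probability at least $c$.*

*Proof.* Choose a history $h_{t_0}$ of positive probability and a rational $c_0>0$ such that, given this history, the probability of no stall from step $t_0$ on exceeds $c_0$. The numbers
$$\Pr(\text{no stall in }[t_0,t)\text{ and }h_t\in U_j\mid h_{t_0})$$
are lower semicomputable, uniformly in $j$ and $t$. For each $j$ they exceed $c_0$ for infinitely many $t$. Search for a sufficiently large such $t_j$ and a finite subset $F_j$ of $U_j$ that witnesses the inequality. Take $c:=c_0\Pr(h_{t_0})$. The last claim follows from Fatou's lemma. ∎

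**Theorem 14 (Infinitely Many Stalls are Necessary).** *Let $P$ be a machine with policy $\pi$. In each of the following cases, there is a deterministic computable environment in which $P$ almost surely stalls infinitely often.*

1. *$P$ is deterministic and $\pi$ is weakly asymptotically optimal.*
2. *$\pi$ is strongly asymptotically optimal.*
3. *$\pi$ is weakly asymptotically optimal and the horizon is $\Omega(\log t)$.*

*Proof.* In each case we specify an environment $\mu$, assume $\Pr(\mathrm{Fin})>0$ in $\mu$, and derive a contradiction.

(1) Let $\mu$ always pay $0$. With finitely many stalls, the action sequence in $\mu$ is computable. Let $\mu'$ pay $0$ along this sequence and enter heaven at the first deviation. Then $\mu'$ is computable, and the gap of $\pi$ in $\mu'$ is always $1$.

(2) Compute $1=u_1<u_2<\dots$ with $\Gamma_{u_{k+1}}\le\Gamma_{u_k}/2$. On $[u_k,u_{k+1})$, let $\mu$ pay $1/2$ if $a_{u_k}=\beta$, and $0$ otherwise. The gap at $h_{u_k}$ is at least $(1-\pi(\beta\mid h_{u_k}))/4$. Hence $\pi(\beta\mid h_{u_k})\to1$ almost surely.

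Let $U_j$ consist of the histories $h$ with $\pi(\beta\mid h)>1-2^{-j}$, and apply Lemma 13. Choose $j_0$ with $\sum_{j\ge j_0}2^{1-j}<c$. Let $\mu'$ behave like $\mu$, except that it enters heaven when an action other than $\beta$ is played at a history in some $F_j$ with $j\ge j_0$. This environment is computable.

The two interactions agree until heaven is entered, which has probability less than $c$. So, with positive probability in $\mu'$, heaven is never entered and $h_{t_j}\in F_j$ infinitely often. On this event, the conditional probability of entering heaven tends to $0$ almost surely, by martingale convergence. Thus $\limsup_tV^\pi_{\mu'}(h_t)\le1/2$, while $V^*_{\mu'}(h_{t_j})=1$ infinitely often. This contradicts strong asymptotic optimality.

(3) There are $\varepsilon,c_1>0$ with $\Gamma_{t+\lfloor c_1\log t\rfloor}>\varepsilon\Gamma_t$ for all large $t$. Iterating this inequality a fixed number of times gives $\delta>0$ with
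$$\Gamma_{t+\lceil5\log t\rceil}\ge\delta\,\Gamma_t\quad\text{for all large }t.\tag{7}$$

Let $\mu$ always pay $0$. Let $U_j$ consist of the histories $h_t$ from which the probability of no stall in $[t,2t)$ exceeds $1-2^{-j}$. These sets are uniformly recursively enumerable. Since each step uses fresh coins, for fixed $t_0$ we have
$$\Pr(\text{no stall in }[t_0,t),\ h_t\notin U_j)\le2^j\Pr(\text{the first stall from }t_0\text{ on lies in }[t,2t)).$$
The right side tends to $0$ as $t\to\infty$. Letting $t_0\to\infty$ verifies the hypothesis of Lemma 13. Take $c,t_j,F_j$ from that lemma, and choose $j_0$ as in case (2).

Fix $h\in F_j$, and put $T:=t_j$ and $k:=\lceil2\log T\rceil$. Compute finitely many mutually exclusive stall-free runs from $h$ over $[T,2T)$, of total probability above $1-2^{-j}$. Cut $[T,2T)$ into consecutive blocks of length $k$, dropping the remainder. For each block, choose a *key* in $\mathcal A^k$ that these runs play on the block with total probability at most $2^{-k}\le T^{-2}$. Starting from $h$, the agent plays some key with probability at most $2^{-j}+1/T\le2^{1-j}$.

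Let $\mu'$ pay $0$ until the agent, having passed through some $h\in F_j$ with $j\ge j_0$, completes one of its keys. Then $\mu'$ enters heaven. This environment is computable. As in case (2), with positive probability heaven is never entered, $h_{t_j}\in F_j$ infinitely often, and $V^\pi_{\mu'}(h_t)\to0$.

For each large such $j$ and each $t\in[T,2T-2k]$, a key can be completed within $2k$ steps. By (7), $V^*_{\mu'}(h_t)\ge\delta$. The Cesàro means of the gap therefore have limit superior at least $\delta/2$, a contradiction. ∎

## 8 Summary

The $\Delta^0_2$ bound of Leike and Hutter can be lowered to $\Sigma^0_1$ whenever a deterministic weakly asymptotically optimal policy exists at all (Theorem 9 and Proposition 12). With randomization, $\Sigma^0_1$ also suffices for strong asymptotic optimality (Theorem 10). In both cases the stalls can be made rarer than any computable unbounded rate, but they cannot be made finite in number (Theorem 14).

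Randomization and Cesàro convergence together allow finitely many stalls. This is possible for horizons $o(\log t)$ and impossible for horizons $\Omega(\log t)$ (Theorems 11 and 14).

All three constructions use that a policy receives its own past actions as input. We give no bound on running times, and an observer cannot recognize a stall in finite time. As in [9], the policy is the limit of an anytime algorithm. That algorithm now needs at most one revision per step, and under geometric discounting it terminates on all but finitely many steps.

## List of Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\beta$ | the default action and a second action |
| $h_t$ | the history before step $t$ |
| $\Gamma_t$, $H_t(\varepsilon)$ | the tail of the discount function and the effective horizon |
| $G^\pi_\mu$ | the gap $V^*_\mu-V^\pi_\mu$ |
| $d$ | the largest difference of values between two environments |
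| $\Delta,\ell,g$ | the loss of an action, its rational approximation, and the greedy action |
| $\varphi_i,\nu_i,\xi$ | a partial model, its completion, and the mixture of the completions |
| $w$, $K_m$ | the posterior and the knowledge value |
| $f$, $S$ | the bound on stalls and the associated sparse set |
| $L$, $D$ | the table depth and the question deadlines of a protocol |

## Open Questions

1. Which horizons that are neither $o(\log t)$ nor $\Omega(\log t)$ admit finitely many stalls?
2. Can the number of stalls in Theorem 11 be made polynomial in the Kolmogorov complexity of the environment, with high probability?
3. Does Theorem 9 hold for machines that receive only the percepts?
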